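# Real-Time Balancing with Personalized Prices but No Personal Data: Three Quarters Is the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator in a Real-Time Balancing Market (RTBM) needs the discomfort parameters and capacities of its prosumers to compute optimal personalized prices. We ask how much of its optimal saving survives when these data remain private. We first show that refunding each device's running cost and adding one quarter of the remaining margin secures three quarters of the saving of the full-information bilevel optimum. The only feedback needed is the total flexibility. The result holds for coupled devices with arbitrary convex quadratic discomfort and convex operating sets. For coupled devices, a high price floor lowers the constant by an explicit amount, which no fixed prices can avoid. Next, we prove that three quarters is optimal in three senses. Exceeding it requires a number of bits linear in the number of prosumers. No deterministic menu of contracts exceeds it. Even when all data are known, exceeding it is NP-hard for coupled devices. A numerical example illustrates the rule.

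## 1. Introduction

Households with a Heat Pump (HP) or a Micro Combined Heat and Power (mCHP) unit can change their exchange with the grid at short notice. An aggregator can pay them for this flexibility instead of settling its whole imbalance with the Transmission System Operator (TSO). Since the households respond in their own interest, choosing the prices is a bilevel optimization problem [1, 2, 3].

Shomalzadeh, Scherpen and Camlibel [1] studied this problem with personalized prices. They obtained a convex equivalent when each prosumer has one active device, and reported lower cost and wider participation than under a uniform price. They later treated a multi-period model under an M-matrix condition [2].

The data in [1] are of two kinds. Running costs follow from retail tariffs and nameplate ratings, and are essentially public. Discomfort parameters and available capacities describe what happens inside the house, and are private. A distributed solution is suggested in [1] to ease the privacy concern, but the resulting prices still depend on the private parameters. Later works assume these parameters known [4], learn them [5], or adjust prices from aggregate measurements [6]. To our knowledge, the fraction of the optimal saving that actually requires private data has not been determined.

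The closest guarantees come from monopoly pricing. Cohen, Perakis and Pindyck [7] price at the midpoint of the available margin. Bergemann, Castro and Weintraub [8] prove that the midpoint earns one half of the profit of price discrimination when the segment profits are concave with a common support. In the present market, too, the midpoint can lose one half. Bergemann, Heumann and Morris [9, 10] find optimal prior-free tariffs for scalar models, with the social surplus as benchmark. On the computational side, a different quadratic bilevel pricing problem is known to be APX-hard [11].

*Contributions:* We introduce a pricing rule that uses no individual private parameter and earns 3/4 of the optimal saving, with the balancing constraint and the price bounds included. It covers the single-device model solved in [1]. Under an explicit condition on the price bounds, it also covers any number of coupled devices. This includes the two-device model of [1] without the activation assumption made there. We then prove that 3/4 is the exact threshold for sublinear communication, for deterministic menus, and for polynomial-time computation. Thus, unless P = NP, an efficient aggregator that knows everything has no better worst-case guarantee than one that knows only the running costs and the total response.

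Two ideas are borrowed. Completing the square in a variational inequality comes from the analysis of selfish routing [12, 13], and a related 4/3 welfare bound for storage appears in [14]. Creating hardness through many agents who choose among commonly priced items is familiar from envy-free pricing [15].

Section 2 describes the market. Section 3 presents the rule and its guarantee, and Section 4 proves the matching limits. Section 5 gives a numerical example and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Problem formulation

### 2.1. The market model

Prosumer $i\in N=\{1,\dots,n\}$ has $d_i$ devices. Given prices $x_i\in\mathbb R^{d_i}$, it chooses a flexibility vector in

$$
Y_i(x_i)=\operatorname*{argmax}_{y\in K_i}\ (x_i-b_i)^\top y-\tfrac12y^\top Q_iy. \tag{1}
$$

The vector $b_i$ of running costs is public and may have negative entries. The discomfort matrix $Q_i$ is symmetric positive semidefinite. The operating set $K_i\subset\mathbb R_+^{d_i}$ is compact, convex and contains $0$. Both $Q_i$ and $K_i$ are private.

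The aggregator has an imbalance $f>0$, which the TSO settles at the unit price $p$. It solves

$$
\begin{aligned}
\max_{x,y}\quad & S(x,y)=\sum_{i\in N}(p\mathbf 1-x_i)^\top y_i\\
\text{subject to}\quad & \underline\rho\,\mathbf 1\le x_i\le\bar\rho\,\mathbf 1,\quad y_i\in Y_i(x_i),\qquad \forall i\in N,\\
&\sum_{i\in N}\mathbf 1^\top y_i\le f .
\end{aligned} \tag{2}
$$

Its balancing cost is $pf-S$, so $S$ is the *saving* obtained from the prosumers. We write $S^*$ for the optimal saving and call prices within the bounds *admissible*. As in [1], the aggregator may select among tied responses.

### 2.2. Special cases and assumptions

A prosumer with $d_i=1$ is called a *single-device* prosumer. For such a prosumer we take $Q_i=a_i>0$ and $K_i=[0,m_i]$ with $m_i>0$, so that

$$
y_i=\min\{m_i,\ \max\{0,(x_i-b_i)/a_i\}\}. \tag{3}
$$

The *two-device* prosumer of [1] has $K_i=[0,m_{i1}]\times[0,m_{i2}]$ and discomfort $\frac12(\sqrt{a_{i1}}y_{i1}-\sqrt{a_{i2}}y_{i2})^2$. In [1] its two devices receive the same price. We allow one price per device, both in our rule and in the benchmark (2). A guarantee relative to $S^*$ is therefore also a guarantee relative to the optimum of [1].

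We make two standing assumptions.

* **(A1)** $\underline\rho<p$, and the constant price $\underline\rho$ admits responses of total flexibility at most $f$.
* **(A2)** If $d_i\ge2$, then $\bar\rho\ge p$ and $\bar\rho\ge b_{ij}$ for all $j$.

For single-device portfolios, these say only that $\underline\rho<p$ and that (2) is feasible. The prices and technologies simulated in [1] satisfy (A2).

## 3. On the saving achievable without private data

### 3.1. The quarter rule

**Example 1.** Let $p=\bar\rho=1$ and $b_i=\underline\rho=0$, and let $f$ be large. A *rigid* prosumer has $m_i=1$ and $a_i$ close to zero. At a price $x\ge a_i$ it yields the saving $1-x$. An *elastic* prosumer has $a_i=1/4$ and $m_i=4$, and yields $4x(1-x)$. The optimal prices are close to $0$ and equal to $1/2$, respectively, and both optimal savings are close to $1$. The price $1/4$ yields $3/4$ from either type.

The same share works in every dimension, because of the following inequality.

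**Lemma 2.** *Let $v\in\mathbb R^{d_i}$, $t\ge1/4$ and $y\in Y_i(b_i+tv)$. For every $x'\in\mathbb R^{d_i}$ and $y'\in Y_i(x')$,*

$$
(b_i+v-x')^\top y'\le v^\top y .
$$

*Proof.* See Appendix A. ∎

To respect the balancing constraint, we measure margins from a common reference price $q\in[\underline\rho,p]$. Let $\beta_i=\min_jb_{ij}$. The *quarter rule* is

$$
x_{ij}(q)=\min\{\bar\rho,\ b_{ij}+t_i(q)(q-b_{ij})\},\qquad
t_i(q)=\begin{cases}\frac14 & \beta_i\ge\underline\rho,\\[2pt]
\max\Big\{\frac14,\ \dfrac{\underline\rho-\beta_i}{q-\beta_i}\Big\} & \beta_i<\underline\rho .\end{cases} \tag{4}
$$

The share $t_i(q)\in[1/4,1]$ exceeds one quarter only when the floor requires it. The prices are admissible, since $(1-t_i)b_{ij}+t_iq\ge(1-t_i)\beta_i+t_iq\ge\underline\rho$. By (A2), the cap matters only for single-device prosumers.

We call $(q,y)$ a *clearing pair* if $y_i\in Y_i(x_i(q))$ for all $i$ and

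$$
\sum_i\mathbf 1^\top y_i\le f,\qquad (p-q)\Big(f-\sum_i\mathbf 1^\top y_i\Big)=0. \tag{5}
$$

**Lemma 3.** *A clearing pair exists.*

*Proof.* See Appendix A. ∎

### 3.2. The guarantee

Define

$$
\gamma_i=\begin{cases}\frac34 & d_i=1\ \text{ or }\ \beta_i\ge\underline\rho,\\[2pt]
\min\Big\{\frac34,\ \dfrac{p-\underline\rho}{p-\beta_i}\Big\} & \text{otherwise,}\end{cases}
\qquad \gamma=\min_{i\in N}\gamma_i .
$$

Let $\Pi_i(q)$ be the maximum of $(q\mathbf 1-x')^\top y'$ over admissible $x'$ and $y'\in Y_i(x')$. Taking $x'=\underline\rho\mathbf 1$ shows that $\Pi_i(q)\ge0$.

**Lemma 4.** *For all $q\in[\underline\rho,p]$ and $y_i\in Y_i(x_i(q))$,*

$$
(p\mathbf 1-x_i(q))^\top y_i\ \ge\ \gamma_i\big[(p-q)\mathbf 1^\top y_i+\Pi_i(q)\big].
$$

*Proof.* See Appendix A. ∎

These lemmas give the first main result.

**Theorem 5.** *Every clearing pair gives a feasible point of (2) with $S(x(q),y)\ge\gamma S^*$. In particular,*

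$$
S(x(q),y)\ge\tfrac34S^*
$$

*if each prosumer either has a single device or satisfies $(3\beta_i+p)/4\ge\underline\rho$.*

*Proof.* Feasibility follows from (4) and (5). For any feasible $(x',y')$, using $q\le p$ and then (5),

$$
\begin{aligned}
S(x',y')&=(p-q)\sum_i\mathbf 1^\top y_i'+\sum_i(q\mathbf 1-x_i')^\top y_i'\\
&\le(p-q)f+\sum_i\Pi_i(q)=\sum_i\big[(p-q)\mathbf 1^\top y_i+\Pi_i(q)\big].
\end{aligned}
$$

Each bracket is nonnegative, so Lemma 4 bounds the sum by $S(x(q),y)/\gamma$. Finally, for $\beta_i<\underline\rho$, the condition $(3\beta_i+p)/4\ge\underline\rho$ is equivalent to $(p-\underline\rho)/(p-\beta_i)\ge3/4$. ∎

**Remark 6.** If the total response at $q=p$ is at most $f$, the rule needs no feedback at all. Otherwise, when responses are unique, the total is continuous in $q$ and bisection on the aggregate meter finds $q$. By the proof above, stopping at a total in $[(1-\varepsilon)f,f]$ costs only a factor $1-\varepsilon$.

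**Remark 7.** Suppose that $p\le\bar\rho$ and all $b_{ij}\in[\underline\rho,\bar\rho]$. Consider the convex problem

$$
\max_{y_i\in K_i}\ \sum_i\big[(p\mathbf 1-b_i)^\top y_i-2y_i^\top Q_iy_i\big]\quad\text{subject to}\quad\sum_i\mathbf 1^\top y_i\le f . \tag{6}
$$

Its solution $y$ and multiplier $\lambda$ give the clearing pair $(p-\lambda,y)$. Indeed, with $q=p-\lambda$, the $i$th term of the Lagrangian is four times the objective of (1) at $x_i(q)$. Also $q\ge\underline\rho$, since otherwise $y=0$ and hence $\lambda=0$.

Wide participation is the second advantage of personalized prices identified in [1]. It needs no private data either.

**Proposition 8.** *Let all prosumers have a single device. If $(x^*,y^*)$ solves (2) and $(q,y)$ is a clearing pair, then $y_j^*>0$ implies $y_j>0$.*

*Proof.* Suppose $y_j^*>0=y_j$. Then $\underline\rho\le x_j(q)\le b_j<x_j^*\le\bar\rho$, so $q\le b_j$ by (4). For small $\varepsilon>0$, the price $b_j+a_j(y_j^*-\varepsilon)$ is admissible. It lowers the response by $\varepsilon$ and the payment by more than $b_j\varepsilon\ge q\varepsilon$. If $q=p$, this contradicts optimality.

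If $q<p$, then $\sum_iy_i=f\ge\sum_iy_i^*$, so $y_i>y_i^*$ for some $i\ne j$. Hence $x_i(q)>x_i^*\ge\underline\rho$, which forces $t_i(q)=1/4$ and $0<a_iy_i\le(q-b_i)/4$. For $\varepsilon\le y_i-y_i^*$, the price $b_i+a_i(y_i^*+\varepsilon)$ lies in $[x_i^*,x_i(q)]$. It raises the response by $\varepsilon$ and the payment by

$$
\varepsilon\big(b_i+a_i(2y_i^*+\varepsilon)\big)\le\varepsilon(b_i+2a_iy_i)<q\varepsilon .
$$

The two changes together preserve the total flexibility and lower the payment, a contradiction. ∎

## 4. The quarter rule vs. better-informed schemes

An aggregator might try to improve on (4) by collecting data, by offering a menu of contracts, or by optimizing with full information. We examine these options in turn. In Sections 4.1–4.3 we take $b_i=0$, $\underline\rho=0$ and $p=\bar\rho=1$, so that $\gamma=3/4$.

### 4.1. Collecting data

Consider $n$ single-device prosumers, $f=4n$ and $0<\varepsilon\le1/2$. The types $\theta_i=(a_i,m_i)$ are independent. Each equals $(\varepsilon,1)$ with probability $2/3$ and $(1/4,4)$ otherwise. Let $Z$ denote everything the aggregator observes before setting its final prices, including its own random choices.

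**Theorem 9.** *In this market $S^*\ge(1-\varepsilon)n$ for every realization. If the mutual information $I(\theta;Z)$ is at most $B$ bits, then any admissible prices determined by $Z$ satisfy*

$$
\mathbb E\,S\le\tfrac34n+\tfrac{3\ln2}{2}B .
$$

*Proof.* The prices $\varepsilon$ and $1/2$ for the two types give the first claim. Let $2/3+\delta_i$ be the conditional probability of the first type given $Z$. At the price $x$, the conditional expected saving from prosumer $i$ is at most

$$
(\tfrac23+\delta_i)(1-x)+(\tfrac13-\delta_i)4x(1-x)
=\tfrac34-\tfrac43(x-\tfrac14)^2-4\delta_i(1-x)(x-\tfrac14)\le\tfrac34+3\delta_i^2 .
$$

Pinsker's inequality [16] gives $2\,\mathbb E\delta_i^2\le(\ln2)\,I(\theta_i;Z)$. Independence of the types gives $\sum_iI(\theta_i;Z)\le I(\theta;Z)\le B$. Summing over $i$ proves the second claim. ∎

Thus every protocol that guarantees a fixed fraction above $3/4$ must reveal $\Omega(n)$ bits to the aggregator, even if it is adaptive and randomized.

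### 4.2. Offering a menu

A *menu* is a set of pairs $(y,T)$ of nonnegative flexibility and payment that contains $(0,0)$. A single-device prosumer of type $(a,m)$ chooses a pair with $y\le m$ that maximizes $T-ay^2/2$. We assume that the maximum is attained, and ties may be broken in any way. Menus include all nonlinear tariffs and all deterministic mechanisms in which the prosumer reports its type strategically.

**Theorem 10.** *Let $n=f=1$ and $c>3/4$. No menu achieves $y-T\ge cS^*$ for all $a>0$ and $0<m\le1$.*

*Proof.* Suppose that such a menu exists. Let $y(a)$, $T(a)$ and $U(a)$ be the flexibility, payment and utility of type $(a,1)$. The function $U$ is nonnegative and convex, with subgradient $-y(a)^2/2$. Put $z=\inf_{a\ge1}ay(a)\in[0,1]$. For $a\ge1$,

$$
U(a)\ge\int_a^\infty\tfrac12y(s)^2\,ds\ge\frac{z^2}{2a}.
$$

For these types $S^*=1/(4a)$, and $T(a)=U(a)+ay(a)^2/2$. Hence $w=ay(a)$ satisfies $w-w^2/2-z^2/2\ge c/4$. Letting $w$ approach its infimum gives $z-z^2\ge c/4>3/16$. Therefore $z>1/4$.

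Now let $m=y(1)\ge z$. Then $T(1)\ge(z^2+m^2)/2\ge zm$. Type $(a,m)$ can choose $(m,T(1))$, so its utility, and hence its payment, is at least $zm-am^2/2$. The aggregator therefore saves at most $m(1-z+am/2)$. For small $a$, the price $am$ shows that $S^*\ge m(1-am)$. Letting $a\to0$ gives $c\le1-z<3/4$, a contradiction. ∎

### 4.3. Optimizing with full information

The second main result shows that the same constant governs the complexity of (2).

**Theorem 11.** *For every fixed $c>3/4$, it is NP-hard to find a feasible point of (2) with saving at least $cS^*$. This holds for one prosumer whose operating set is a box, with rational data and a redundant balancing constraint.*

The number of devices is part of the input. On these instances the constant price $1/4$ attains the factor $3/4$, by Theorem 5.

The proof hides the two types of Example 1 behind common prices, in such a way that separating them is intractable. A *set system* consists of a finite set $J$ and two families $(J_e)_{e\in E}$ and $(J_g)_{g\in G}$ of nonempty subsets of $J$. The index sets $E$ and $G$ are finite, nonempty and disjoint. For $H\subseteq J$, let $h_E(H)$ and $h_G(H)$ be the fractions of the members of each family that meet $H$.

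**Lemma 12.** *Let $\varepsilon=1/k$ for a fixed integer $k\ge2$. It is NP-hard to distinguish between set systems of the following two kinds.*

*I) Some $H$ has $h_E(H)=1$ and $h_G(H)\le\varepsilon$.*

*II) Every $H$ has $h_E(H)\le h_G(H)+\varepsilon$.*

*Proof.* See Appendix A. ∎

Given prices $(x_j)_{j\in J}$ and $F\in E\cup G$, put $\tau_F=\max_{j\in J_F}x_j$ and

$$
\Psi(x)=\frac1{3|E|}\sum_{e\in E}4\tau_e(1-\tau_e)+\frac2{3|G|}\sum_{g\in G}(1-\tau_g).
$$

This is the saving from elastic suppliers $e$ and rigid suppliers $g$, each of which sells at the best price in its own set. One prosumer can imitate all of them.

**Lemma 13.** *Given a set system and $\varepsilon=1/k$, one can construct in polynomial time a prosumer with $b=0$, a rational $Q\succeq0$ and a rational box $K\subseteq[0,4]^d$, whose devices include $J$, with the following property. For all $x\in[0,1]^d$ and $y\in Y(x)$,*

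*I) $S(x,y)\le\Psi(x)+3\varepsilon$;*

*II) $S(x,y)\ge\Psi(x)-5\varepsilon$, provided that $x_j\ge\varepsilon$ for all $j\in J$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 11.* Apply Lemma 13 to the set systems of Lemma 12, with $f=4d$.

For a system of the first kind, set the price $1/2$ on $H$ and $\varepsilon$ elsewhere. Every $\tau_e$ equals $1/2$, and the mean of the $\tau_g$ is at most $3\varepsilon/2$. Hence $\Psi\ge1-\varepsilon$ and $S^*\ge1-6\varepsilon$.

For a system of the second kind, take any admissible $x$ and let $H_s=\{j\in J:x_j>s\}$. The means $\bar\tau_E$ and $\bar\tau_G$ of the two families satisfy

$$
\bar\tau_E-\bar\tau_G=\int_0^1\big(h_E(H_s)-h_G(H_s)\big)\,ds\le\varepsilon .
$$

Since $4\tau(1-\tau)\le\frac14+2\tau$, we obtain $\Psi(x)\le\frac34+\frac23(\bar\tau_E-\bar\tau_G)$. Hence $S^*\le3/4+4\varepsilon$.

Choose $k$ so that $c(1-6\varepsilon)>3/4+4\varepsilon$. A feasible point with saving at least $cS^*$ then distinguishes the two kinds. ∎

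### 4.4. The effect of the price floor

The second term in $\gamma_i$ cannot be improved by prices that are fixed in advance, even in the two-device model of [1].

**Proposition 14.** *Let $\beta<\underline\rho<p=\bar\rho$, $f\ge\max\{2,p-\beta\}$ and $c>(p-\underline\rho)/(p-\beta)$. There is $b_2\in(\underline\rho,p)$ such that no fixed admissible pair $(x_1,x_2)$ saves $cS^*$ for every two-device prosumer with running costs $(\beta,b_2)$.*

*Proof.* Suppose first that $x_2\le b_2$. Take $a_1=a_2=m_2=1$ and let $m_1\to0$. Every response has $y_2\le y_1\le m_1$, so the saving tends to zero. The common price $(p+b_2)/2$ induces $y_2\ge\min\{1,(p-b_2)/2\}$, so $S^*$ stays bounded away from zero.

Suppose next that $x_2>b_2$. Take $m_1=p-\underline\rho$, $m_2=\underline\rho-\beta$ and the discomfort $\frac L2(y_1/m_1-y_2/m_2)^2$. At the common price $\underline\rho$ and for large $L$, the point

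$$
y_1=m_1,\qquad y_2=m_2\big(1-(b_2-\underline\rho)m_2/L\big)
$$

satisfies the KKT conditions of (1). Its saving tends to $(p-\underline\rho)(p-\beta)$ as $L\to\infty$. The fixed prices save at most $(p-\underline\rho)^2+(p-b_2)m_2$. For $b_2$ close to $p$ and large $L$, the ratio is below $c$. ∎

## 5. Numerical example

We use the five mCHP prosumers of [1, Section 5.2], with $p=\bar\rho=0.7$ €/kWh, $\underline\rho=0$ and $f=0.05$ kWh. The balancing constraint is slack under both schemes, so $q=p$ and all entries follow in closed form from (3).

| $i$ | $a_i$ | $b_i$ | $m_i$ | Optimal $x_i^*$ | $y_i^*$ | Quarter rule $x_i$ | $y_i$ |
|---|---|---|---|---|---|---|---|
| 1 | 2 | 0.6888 | 0.080 | 0.6944 | 0.00280 | 0.6916 | 0.00140 |
| 2 | 5 | 0.6888 | 0.050 | 0.6944 | 0.00112 | 0.6916 | 0.00056 |
| 3 | 10 | 0.5088 | 0.020 | 0.6044 | 0.00956 | 0.5566 | 0.00478 |
| 4 | 5 | 0.5088 | 0.010 | 0.5588 | 0.01000 | 0.5566 | 0.00956 |
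| 5 | 20 | 0.5088 | 0.025 | 0.6044 | 0.00478 | 0.5566 | 0.00239 |

The optimal saving is $2.805\times10^{-3}$ €. The quarter rule saves $2.416\times10^{-3}$ €, or 86% of it, and all five prosumers participate. The best uniform price attains 89% on this instance, but it is computed from the private parameters and excludes two prosumers.

Consider also a household that combines the HP and an mCHP from [1]. The reduction to one device in [1, Lemma 2] requires a weighted mean of the two running costs to exceed $\bar\rho$. This fails here, since both costs are below $0.7$. Theorem 5 still applies. In down-regulation $\beta_i=-0.1707$ and the guarantee is $3/4$. In up-regulation $\beta_i\ge-0.6888$ and the guarantee exceeds $1/2$.

## 6. Conclusions

Under the conditions of Theorem 5, individual private data account for at most one quarter of the aggregator's optimal saving. The rest is secured by one price per technology and one common reference price. This guarantee cannot be raised with sublinear communication, with a deterministic menu, or, unless P = NP, with full information and polynomial time.

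For coupled devices under a high price floor, we have shown that the reduced guarantee is optimal only among fixed prices. We have not determined the best constant in that regime for rules that randomize or use aggregate feedback.

## Appendix A. Proofs of lemmas

We omit the index $i$ when only one prosumer is involved.

**Proof of Lemma 2.** A response $y$ to the price $x$ satisfies $(x-b-Qy)^\top(u-y)\le0$ for all $u\in K$. Applying this to $y'$ with $u=0$ gives

$$
(x'-b)^\top y'\ge y'^\top Qy'.
$$

Applying it to $y$ with $u=y'$ gives

$$
t\,v^\top(y'-y)\le y^\top Q(y'-y)=\tfrac14y'^\top Qy'-(y-\tfrac12y')^\top Q(y-\tfrac12y')\le t\,y'^\top Qy'.
$$

Therefore $(b+v-x')^\top y'\le v^\top y'-y'^\top Qy'\le v^\top y$. ∎

**Proof of Lemma 3.** Let $D(q)$ be the set of total flexibilities of responses to $x(q)$. It is a nonempty compact interval. Since $x(q)$ is continuous and the $K_i$ are compact, $D$ has a compact graph. Thus

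$$
A_-=\{q:\min D(q)\le f\},\qquad A_+=\{q:\max D(q)\ge f\}
$$

are closed sets that cover $[\underline\rho,p]$.

At $q=\underline\rho$, a prosumer with $\beta_i<\underline\rho$ receives the constant price $\underline\rho$, and we take its response from (A1). Every other prosumer has $x_i(q)\le b_i$, so $0$ is a response. Hence $\underline\rho\in A_-$.

If $p\in A_-$, take $q=p$. Otherwise $p\in A_+$, and connectedness gives $q\in A_-\cap A_+$. For this $q$ we have $f\in D(q)$. ∎

**Proof of Lemma 4.** Write $x=x(q)$, $t=t(q)$ and $v=q\mathbf 1-b$. Since $(p-q)\mathbf 1^\top y\ge0$ and $\Pi(q)\ge0$, the claim follows whenever

$$
(q\mathbf 1-x)^\top y\ge\tfrac34\Pi(q). \tag{7}
$$

*Case 1: $t=1/4$ and $x=b+v/4$.* Lemma 2 gives $\Pi(q)\le v^\top y$. As $q\mathbf 1-x=\frac34v$, (7) holds.

*Case 2: $t=1/4$, $d=1$ and $x=\bar\rho<b+v/4$.* If $b\ge\bar\rho$, every admissible price induces the response $0$, and (7) is trivial. Otherwise $v>0$. An admissible $x'$ with a positive response $y'$ has $x'>b$ and $y'\le y$. Hence $\Pi(q)\le vy$. Since $q-x\ge\frac34v$, (7) holds.

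*Case 3: $t>1/4$ and $d=1$.* Here $v>0$ and $x=b+tv=\underline\rho$. An admissible price has the form $x'=b+t'v$ with $t'\ge t$. By (3), its response satisfies $y'\le(t'/t)y$. Prices with $t'>1$ give $(q-x')y'\le0$, so assume $t'\le1$. Then $t'(1-t')\le\frac43t(1-t)$. For $t\le1/2$ this follows from $t(1-t)\ge3/16$, and for $t\ge1/2$ from monotonicity. Consequently

$$
(q-x')y'\le t'(1-t')\,vy/t\le\tfrac43(1-t)vy=\tfrac43(q-x)y,
$$

which proves (7).

*Case 4: $t>1/4$ and $d\ge2$.* Here $x=b+tv$ and $t(q-\beta)=\underline\rho-\beta>0$. For each $j$,

$$
(q-\beta)(p-b_j)-(q-b_j)(p-\beta)=(p-q)(b_j-\beta)\ge0 .
$$

It follows that

$$
p-x_j=(p-b_j)-t(q-b_j)\ge\frac{p-\underline\rho}{p-\beta}\,(p-b_j).
$$

Multiply by $y_j\ge0$ and sum over $j$. The claim follows because Lemma 2 gives

$$
(p\mathbf 1-b)^\top y=(p-q)\mathbf 1^\top y+v^\top y\ge(p-q)\mathbf 1^\top y+\Pi(q).\qquad∎
$$

**Proof of Lemma 12.** A Label Cover instance consists of a bipartite graph with edge set $E$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling $\sigma$ of the vertices satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. We use the following standard consequence of [17, 18]. For every $\delta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\delta$ of them.

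Take $\delta=\varepsilon^7/8$ and $r=|\Sigma|$, and let $\Sigma'\supset\Sigma$ have $kr$ elements. Put

$$
J=(E\times\Sigma)\cup\{j_0\},\qquad J_e=\{e\}\times\Sigma .
$$

For $e=(u,v)$, the element $(e,\sigma)$ *uses* the vertex-label pairs $(u,\sigma)$ and $(v,\pi_e(\sigma))$. A *test* is a triple consisting of an edge, one of its endpoints, and a label in $\Sigma'$. Each test thus specifies a vertex-label pair.

Let $G$ be the set of all $r$-tuples of tests. Let $J_g$ consist of $j_0$ and all elements that use a pair specified by a test in $g$. The size $|G|=(2kr|E|)^r$ is polynomial, because $k$ and $r$ are fixed.

Given $H\subseteq J$, let $\Lambda(u)$ be the set of labels that elements of $H$ use at the vertex $u$. Let $\ell$ be the mean of $(|\Lambda(u)|+|\Lambda(v)|)/2$ over the edges $(u,v)$. A uniformly random test specifies a used pair with probability $\ell/(kr)$. Therefore

$$
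h_G(H)\ge1-\Big(1-\frac{\ell}{kr}\Big)^r, \tag{8}
$$

with equality if $j_0\notin H$.

*I:* Suppose that a labeling $\sigma$ satisfies all edges. Take $H=\{(e,\sigma(u)):e=(u,v)\in E\}$. Then $h_E(H)=1$ and $\ell=1$, so equality in (8) gives $h_G(H)\le1/k$.

*II:* Suppose that every labeling satisfies at most a fraction $\delta$ of the edges, and take any $H$. If $\ell\ge k^2$, then (8) gives $h_G(H)\ge1-e^{-k}\ge1-\varepsilon$, and the required inequality holds.

If $\ell<k^2$, we show that $h_E(H)\le\varepsilon$. By Markov's inequality, less than a fraction $\varepsilon/2$ of the edges have $(|\Lambda(u)|+|\Lambda(v)|)/2>2k^3$. If $h_E(H)>\varepsilon$, then more than a fraction $\varepsilon/2$ of the edges have both $J_e\cap H\ne\emptyset$ and $|\Lambda(u)||\Lambda(v)|\le4k^6$. Label each vertex $u$ independently and uniformly from $\Lambda(u)$, or arbitrarily if this set is empty. Each of those edges is satisfied with probability at least $1/(4k^6)$. The expected satisfied fraction then exceeds $\varepsilon^7/8=\delta$, a contradiction. ∎

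**Proof of Lemma 13.** Put $w_e=1/(3|E|)$ and $w_g=2/(3|G|)$, so that the weights sum to one. Introduce the variables

$$
u_j\in[0,4]\ \ (j\in J),\qquad z_{Fj}\in[0,4]\ \ (F\in E\cup G,\ j\in J_F),\qquad s_e\in[0,4],\qquad s_g\in[0,1].
$$

Let $d$ be their number and $\eta=\varepsilon^2/(5d)$. The flexibility vector is $y=(u,\eta z,\eta s)$, and the discomfort is

$$
\sum_e\frac{w_es_e^2}{8}+\frac{4d}{\eta^2}\Bigg[\sum_{j\in J}\Big(u_j-\sum_{F:\,j\in J_F}w_Fz_{Fj}\Big)^2+\sum_F\Big(s_F-\sum_{j\in J_F}z_{Fj}\Big)^2\Bigg]. \tag{9}
$$

This is a positive semidefinite quadratic form in $y$, with rational coefficients of polynomial size.

Fix $x\in[0,1]^d$ and a response $y$. Write $V=\mathbf 1^\top y$ and $P=x^\top y$, so that $S=V-P$. The prosumer's utility is nonnegative and $P\le4d$. Hence every expression that is squared inside the bracket of (9) has absolute value at most $\eta$. The devices $\eta z$ and $\eta s$ contribute at most $4d\eta$ to each of $V$ and $P$. Since $(|J|+1+4d)\eta\le\varepsilon^2$, we obtain

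$$
\Big|V-\sum_Fw_Fs_F\Big|\le\varepsilon^2,\qquad P\le\sum_Fw_F\tau_Fs_F+\varepsilon^2 . \tag{10}
$$

The prosumer could instead choose $s_g=1$ and $s_e=4\tau_e$, assign all of $s_F$ to one $z_{Fj}$ with $x_j=\tau_F$, and set $u_j=\sum_Fw_Fz_{Fj}\le2$. The bracket in (9) then vanishes, and the utility is at least $\sum_gw_g\tau_g+2\sum_ew_e\tau_e^2$. Optimality of $y$ therefore implies

$$
P\ge\sum_gw_g\tau_g+\sum_ew_e\big(2\tau_e^2+s_e^2/8\big). \tag{11}
$$

Let $\Delta_e=s_e-4\tau_e$. Comparing (10) with (11) gives

$$
\sum_gw_g\tau_g(1-s_g)+\frac18\sum_ew_e\Delta_e^2\le\varepsilon^2 . \tag{12}
$$

All terms on the left are nonnegative. By the Cauchy–Schwarz inequality, $\sum_ew_e|\Delta_e|\le\sqrt{8/3}\,\varepsilon\le2\varepsilon$.

*I:* We have $s_e-2\tau_e^2-s_e^2/8=4\tau_e(1-\tau_e)+(1-\tau_e)\Delta_e-\Delta_e^2/8$. Thus (10), (11) and $s_g\le1$ give

$$
S\le\Psi(x)+\sum_ew_e|\Delta_e|+\varepsilon^2\le\Psi(x)+3\varepsilon .
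$$

*II:* If $x_j\ge\varepsilon$ on $J$, then every $\tau_g\ge\varepsilon$, and (12) gives $\sum_gw_g(1-s_g)\le\varepsilon$. By (10),

$$
S\ge\sum_Fw_F(1-\tau_F)s_F-2\varepsilon^2\ge\Psi(x)-\sum_gw_g(1-s_g)-\sum_ew_e|\Delta_e|-2\varepsilon^2\ge\Psi(x)-5\varepsilon .\qquad∎
$$
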